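# Do Customers Gain from Concealing Their Willingness to Pay? Bayesian Pricing with Two-Sided Censoring, Weibull Demand and Ample Inventory

Claude

*Autonomous unpublished manuscript*

---

Under two-sided censoring, a seller sees whether each customer buys but never sees the customer's willingness to pay (WTP). This is known to hurt the seller. We ask whether it helps the customers. We answer the question for Weibull WTP with known shape $k$, a gamma prior on the unknown parameter, finite mean WTP, and enough inventory for all $T$ customers.

If the seller prices myopically, censoring raises expected customer surplus by order $\log T$. If the seller prices optimally, this gain shrinks to a bounded amount in the exponential case $k=1$. For every $k>1$ it becomes a loss of order $\log T$, so concealment hurts both sides. A gain of order $\log T$ remains only for $k<1$. The cause is an experimentation premium in the Bayes-optimal price, for which we derive an explicit asymptotic formula. For sufficiently concentrated priors, we also determine the opening premium uniformly over all horizons.

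---

Key words: Dynamic pricing, two-sided censored observations, customer surplus, price experimentation, Bayesian dynamic programming.

## 1. Introduction

Suppose that you are shopping for a newly released app, and the developer asks for the most you would pay. Your own price is already posted, but your answer will be used to price later customers. Would customers as a group be better off if nobody answered? It seems that they would. The developer would have to learn from purchases alone, and a seller who knows less extracts less.

This reasoning overlooks the seller's response. When purchases are the only data, the price is also the measuring instrument, and a forward-looking seller adjusts it to obtain better readings. Customers bear the consequences of that adjustment.

Chen (2014) formulates the seller's problem as a Bayesian dynamic program with two-sided censoring and compares it with a system in which WTP is observed exactly. That paper shows that censoring lowers revenue and can move the price in either direction. It also observes numerically that censoring restrains prices when stock is scarce. We ask what censoring does to total customer surplus. We work in that paper's Weibull–gamma model, with ample inventory throughout.

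The question is harder than the corresponding question about revenue. After $m$ observations, experimentation moves the price by order $1/m$. Revenue is flat at its maximum, so these moves change it by a bounded total. Customer surplus has nonzero slope there, so the same moves change it by order $\log T$. Two policies with nearly equal revenue can therefore treat customers very differently. We must locate the exact optimal price to finer than order $1/m$, although the dynamic program has no simple conjugate prior (Braden and Freimer 1991).

We make three contributions. First, we obtain this finer description of the optimal policy. The optimal price differs from the myopic price by an explicit premium, proportional to the slope of the Fisher information of a purchase decision. The errors in the formula, truncated at one, have an expected sum that is bounded uniformly in $T$ (Theorem 1).

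Second, for sufficiently concentrated priors, we determine the opening premium uniformly over all horizons $T\ge2$ (Theorem 2). It is positive if $k>k_0\approx0.6275$ and negative if $k<k_0$. Chen (2014, Proposition 4) proves the "price high" result for $k=1$ and $T=2$, for every gamma prior, and observes it numerically for longer horizons.

Third, we compute customer surplus up to a bounded term (Theorem 3). For $k=1$, the premium cancels the logarithmic gain from concealment exactly. For $k>1$, it more than cancels it. In both cases, experimentation earns the seller a bounded amount and costs customers an unbounded amount.

### 1.1 Literature Review

The closest work is Chen (2014); see also Wu (2019) on heuristics. Mirman et al. (1993) study the direction of monopoly experimentation over two periods, and Trefler (1993) relates it to the Blackwell ordering of experiments. In our model, purchase decisions at different prices are not Blackwell ordered.

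For the censored newsvendor, Besbes et al. (2022) study how far the myopic policy is from optimal. Chuang and Kim (2023) express the optimal order as a myopic order plus a boost tied to posterior dispersion. Our premium has the same flavor, but their formula rests on a conjugate prior. Chhabra et al. (2018) examine myopic pricing under censoring with linear demand. Logarithmic revenue regret in regular parametric pricing problems is well known (Broder and Rusmevichientong 2012), and our revenue expansions serve mainly as a comparison.

Cowan (2012) and Farboodi et al. (2025) ask when information about demand helps or hurts consumers. In those static models, the seller's information does not depend on the price. Our myopic seller shows a similar effect, and our optimal seller can reverse it. We know of no earlier comparison of customer surplus under optimal censored and uncensored learning.

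Our proofs borrow two ideas from simulation: von Neumann's (1951) splitting of an exponential variable into integer and fractional parts, and Mendo's (2019) Bernoulli factory for powers. They also use the energy inequality (Garsia 1973) and a standard Laplace expansion.

We formulate the problem in §2 and analyze it in §3. We give numerical illustrations in §4 and conclude in §5. Proofs appear in the Appendix.

## 2. Problem Formulation

A seller holds $q\ge T$ units and meets one customer in each period $m=0,\dots,T-1$. We count periods forward. Given $\theta$, the WTPs $X_m$ are i.i.d. with
$$\bar F(p|\theta)=e^{-\theta p^k},\qquad k>0.$$
The prior density is proportional to $\theta^{a-1}e^{-S\theta}$. Put $b=1/k$ and $\alpha=a-b$. We assume $\alpha>0$, which means that mean WTP is finite, and we let $\mu$ be the prior mean of $\theta^{-b}$.

The seller posts $p_m$, and the purchase decision is $Z_m=\mathbf 1\{X_m\ge p_m\}$. Revenue is $\sum p_mZ_m$ and customer surplus is $\sum(X_m-p_m)^+$. We denote their expectations by $V$ and $U$, and we compare four sellers:

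- The full-information seller knows $\theta$ and obtains $V_T^{FI},U_T^{FI}$.
- The exact-observation seller sees each $X_m$ after pricing, prices optimally, and obtains $V_T^e,U_T^e$.
- The optimal censored seller sees only $Z_m$, posts $p_m^*$, and obtains $V_T,U_T$.
- The myopic censored seller sees only $Z_m$, maximizes current expected revenue, and obtains $V_T^{my},U_T^{my}$.

With exact observations and $q\ge T$, the price does not affect the future. The exact-observation heuristic of Chen (2014) is therefore the myopic price for the current belief, which we denote by $p_m^e$.

An optimal censored policy exists and uses prices in $(0,\infty)$. Indeed, the Bellman objective is continuous on $[0,\infty]$, and the endpoints yield neither revenue nor information. Our results hold however ties are broken.

We now change variables. Let $\xi=\log\theta$, $x=\log(p^k/b)$, $z=x+\xi$ and $y=be^z=\theta p^k$. Define
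$$u(z)=e^{-y},\qquad r(z)=y^be^{-y},\qquad s(z)=\int_y^\infty bw^{b-1}e^{-w}dw,\qquad \rho(z)=r(0)-r(z).$$
Here $u$ is the purchase probability, and $z=0$ is the full-information price. These functions and their derivatives are bounded. With $\lambda=b^{b+1}e^{-b}/2$, differentiation gives
$$\rho'(0)=0,\qquad \rho''(0)=\rho'''(0)=2\lambda,\qquad s'(0)=-2\lambda,\qquad s''(0)=0. \tag{1}$$

**Lemma 1.** *For any policy, $V=\mu E\sum_m r(z_m)$ and $U=\mu E\sum_m s(z_m)$, where $E$ is computed under the gamma prior with parameters $(\alpha,S)$.*

From now on, $P$, $E$ and all beliefs refer to this reweighted prior. The seller minimizes the expected *loss* $\sum\rho(z_m)$.

The Fisher information about $\xi$ in one purchase decision is $\iota(z)=u'(z)^2/[u(z)(1-u(z))]=y^2/(e^y-1)$. Put
$$\zeta=\frac b{1-e^{-b}},\qquad I=\iota(0)=\frac{b^2}{e^b-1}<1,\qquad I'=\iota'(0)=I(2-\zeta),\qquad J_m=\alpha+mI.$$
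Then $I'>0$ exactly when $k>k_0\approx0.6275$, where $k_0$ is the shape at which $\zeta=2$.

We write $M=\alpha+m$. Unless stated otherwise, the positive constants $c,C$ and the constants in $O(\cdot)$ depend only on $k$ and $\underline\alpha=\min(\alpha,1)$. In particular, they do not depend on $T$ or the history.

A *belief* is the posterior of $\xi$ after $m$ observations, which may be censored or exact. Its density is proportional to $e^{-\Phi}$, where $\Phi=-\alpha\xi+Se^\xi$ initially. Each observation adds one term to $\Phi$:

- a purchase adds $p^ke^\xi$;
- a rejection adds $\phi(x+\xi)$, where $\phi=-\log(1-u)$;
- an exact observation $X$ adds $X^ke^\xi-\xi$.

The function $\phi'=-y/(e^y-1)$ increases from $-1$ to $0$ and has bounded derivatives. Hence
$$\Phi(\xi)=-\alpha\xi+\tilde Se^\xi+\Psi(\xi),$$
where $\Psi$ is convex and nonincreasing, and $|\Psi^{(j)}|\le Cm$ for $1\le j\le4$. Let $\hat\xi$ be the mode, and define
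$$A=\tilde Se^{\hat\xi}=\alpha-\Psi'(\hat\xi)\ge\alpha.$$

With expectations taken under the belief, let $d=\xi-\hat\xi$, $\eta=\xi-E\xi$ and $v=E\eta^2$. The *offset* of a price is $\beta=x+E\xi$, so that $z=\beta+\eta$. Its expected loss is $\bar\rho=E\rho(\beta+\eta)$. A subscript $m$, as in $v_m$ or $E_m$, refers to the belief held in period $m$. We write $\Gamma_A$ for a gamma variable with shape $A$ and rate one.

**Lemma 2.** *Every belief has the following properties.*

*(a) If $f\ge0$ is nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$, then $Ef(d)\le CEf(\log(\Gamma_A/A))$.*

*(b) $c/M\le v\le Ed^2\le C/A\le C$, and $E|\eta|^j\le C_jv^{j/2}$ for every $j\ge1$.*

*(c) $c\min(1,\beta^2+v)\le\bar\rho\le C(\beta^2+v)$ for every price.*

## 3. Dynamic Program Analysis

We first bound the amount of experimentation independently of the horizon. We then build an approximate value function that is accurate enough to locate the optimal price.

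### 3.1 A Horizon-Free Bound on Experimentation

Our starting point is that a censored seller can manufacture an exact observation without changing the price.

**Lemma 3.** *Post a fixed price, with purchase probability $u$, until a rejection occurs and then until a purchase occurs. From these decisions and independent randomization, the seller can produce a variable whose law given $\theta$ is exactly $F(\cdot|\theta)$. Given $\theta$, the expected number of customers used is $1/(1-u)+1/u$.*

Any experiment can thus be replayed on manufactured customers, so an optimal seller never pays more for an experiment than the replay would cost. Call a censored policy *stable* if, at every history and whenever $n+N\le T$,
$$\bar\rho_n\le C/A_n\qquad\text{and}\qquad E_n\sum_{m=n}^{n+N-1}\bar\rho_m\le C\log(1+N). \tag{2}$$

**Proposition 1.** *Every optimal policy is stable.*

We also need some comparison policies.

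**Lemma 4.** *(a) For every belief, a myopic price has offset $\beta^e=-v/2+O(v^{3/2})$.*

*(b) A policy that satisfies $|\beta_m|\le Cv_m$ at every history is stable. So is a policy that follows an optimal policy up to a fixed period and uses such offsets afterwards.*

### 3.2 An Approximate Value Function

Let $D_m=\alpha+m[be^{-b}+(1-e^{-b})\phi'''(0)]$. The *discrepancy* of a belief at a point $\xi_0$ is the largest of
$$|\Phi'(\xi_0)|,\qquad|\Phi''(\xi_0)-J_m|,\qquad|\Phi'''(\xi_0)-D_m|,\qquad|\tilde Se^{\xi_0}-\alpha-mbe^{-b}|.$$
Fix a sufficiently large constant $\bar M$. A belief is *regular* at $\xi_0$ if $M\ge\bar M$ and its discrepancy there is at most $2M^{3/5}$. Let $\mathcal G_m$ be the event that $M\ge\bar M$ and the period-$m$ belief has discrepancy at most $M^{3/5}$ at the true $\xi$.

**Lemma 5.** *(a) Under a stable policy, $P(\mathcal G_m^c)\le C_jM^{-j}$ for every $j\ge1$.*

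*(b) If a belief is regular at $\xi_0$, then $cM\le A\le CM$, $|\hat\xi-\xi_0|\le CM^{-2/5}$, and*
$$Ed=-\frac{D_m}{2J_m^2}+O(M^{-7/5}),\qquad v=\frac1{J_m}+O(M^{-7/5}),$$
$$E\eta^3=-\frac{D_m}{J_m^3}+O(M^{-12/5}),\qquad E\eta^4=\frac3{J_m^2}+O(M^{-12/5}).$$

By (2) and Lemma 2(c), a stable policy therefore has $|\beta_m|\le CM^{-1/2}$ on $\mathcal G_m$.

We approximate the remaining loss by $W_m$ and denote the Bellman residual by $\ell_m$:
$$W_m(v)=\frac\lambda I\log\bigl(1+(T-m)Iv\bigr),\qquad \ell_m=\bar\rho_m+E_mW_{m+1}(v_{m+1})-W_m(v_m).$$
Since $W_T=0$, every policy satisfies
$$E\sum_{m=n}^{T-1}\bar\rho_m=EW_n(v_n)+\sum_{m=n}^{T-1}E\ell_m. \tag{3}$$
Define the target offset and the deviation from it by
$$\beta_m^0=-\frac1{2J_m}+\frac{I'}{2I}\Bigl(\frac1{J_m}-\frac1{J_{T-1}}\Bigr),\qquad \delta_m=\beta_m-\beta_m^0.$$

**Lemma 6.** *For every belief and price, $|\ell_m|\le C\log(2+M)$. If the belief is regular at some point and $|\beta_m|\le CM^{-1/2}$, then*
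$$\ell_m=B_m+\lambda\bigl(1+O(M^{-2/5})\bigr)\delta_m^2+O(M^{-12/5}),$$
*where the number $B_m=O(M^{-2})$ depends only on $k,\alpha,m,T$.*

The term $B_m$ is as large as the effect we want to detect. It is the same for all policies, however, so it cancels when two policies are compared.

**Proposition 2.** *Under any optimal policy, for $0\le n<T$,*
$$\sum_{m=n}^{T-1}E\min(1,\delta_m^2)\le C\sum_{m=n}^{T-1}(\alpha+m)^{-12/5}.$$

### 3.3 The Experimentation Premium

In the next theorem, $p_m^e$ is evaluated at the optimal seller's own belief.

**Theorem 1.** *Let $k>0$, $a>1/k$ and $q\ge T$. Under any optimal policy,*
$$\log\frac{p_m^*}{p_m^e}=\frac{bI'}{2I}\Bigl(\frac1{J_m}-\frac1{J_{T-1}}\Bigr)+\varepsilon_m,\qquad \sum_{m=n}^{T-1}E\min(1,\varepsilon_m^2)\le C(\alpha+n)^{-7/5}$$
*for all $0\le n<T$. Consequently, $\sum_mE\min(1,|\varepsilon_m|)\le C$. If $k\ne k_0$ and the prior is fixed, the expected number of periods in which $p_m^*-p_m^e$ does not have the sign of $I'$ is $o(T)$.*

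For exponential WTP and large $m$, the leading term is approximately $\frac{e-2}2\bigl(\frac1m-\frac1T\bigr)$. Theorem 1 controls errors on average. A first-order condition turns it into a statement about a single price.

**Theorem 2.** *For each $k>0$ there are $a_0$ and $C$, depending only on $k$, with the following property. For all $a\ge a_0$, $S>0$ and $q\ge T\ge2$, every optimal opening price satisfies*
$$\Bigl|\log\frac{p_0^*}{p_0^e}-\frac{bI'}2\Sigma\Bigr|\le C\alpha^{-3/20}\,\Sigma,\qquad\text{where }\ \Sigma=\sum_{m=1}^{T-1}J_m^{-2}.$$
*In particular, if $k\neq k_0$, then $a_0$ can be chosen so that $p_0^*-p_0^e$ has the sign of $k-k_0$ for every $T\ge2$.*

### 3.4 Customer Surplus

Define
$$K=\frac1I-\frac{I'}{I^2}=\frac{be^b-e^b+1}{b^2}=\int_0^1we^{w/k}dw.$$
The integral shows that $K$ is strictly decreasing in $k$ and equals one at $k=1$.

**Theorem 3.** *Fix $k>0$, $a>1/k$ and $S>0$, and let $q\ge T$. Put $L_T=\mu\lambda\log T$. Up to terms that are bounded in $T$, the following table holds.*

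| Seller | Revenue minus $V_T^{FI}$ | Customer surplus minus $U_T^{FI}$ |
|---|---|---|
| Exact observation | $-L_T$ | $L_T$ |
| Censored, myopic | $-L_T/I$ | $L_T/I$ |
| Censored, optimal | $-L_T/I$ | $KL_T$ |

*In particular,*
$$U_T-U_T^e=\mu\lambda(K-1)\log T+O(1).$$
*This difference tends to $-\infty$ if $k>1$, stays bounded if $k=1$, and tends to $+\infty$ if $k<1$.*

The first two rows support the intuition that opened the paper. To logarithmic order, ignorance transfers money from the seller to the customers, and censoring enlarges the transfer by the factor $1/I>1$.

The third row overturns that intuition. For $k=1$, censoring costs the optimal seller $\mu\frac{e-2}{2e}\log T+O(1)$, and customers receive at most a bounded part of it. For $k>1$ and long horizons, both sides would prefer that every customer disclose her WTP after making her purchase decision.

The last two rows also give
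$$V_T-V_T^{my}=O(1),\qquad U_T^{my}-U_T=\mu\lambda I'I^{-2}\log T+O(1).$$
For $k>k_0$, a rule requiring myopic pricing would thus cost the seller a bounded amount and benefit customers without bound.

## 4. Numerical Illustrations

Table 1 evaluates the surplus coefficients of Theorem 3. The exact-observation coefficient is one in every column.

Table 1: Customer surplus above the full-information level, in units of $L_T$

| $k$ | 0.5 | 1 | 2 | 4 |
|---|---|---|---|---|
| Censored, myopic ($1/I$) | 1.60 | 1.72 | 2.59 | 4.54 |
| Censored, optimal ($K$) | 2.10 | 1.00 | 0.70 | 0.59 |

Table 2 compares the approximation $p_0^e\exp(bI'\Sigma/2)$ of Theorem 2 with the optimal prices reported in Table 1 of Chen (2014). The theorem gives no guarantee for such small $a$, but the agreement is close from $a=3$ onward.

Table 2: Opening price for $k=1$, $q=T=4$ and $p_0^e=10$

| $(a,S)$ | (2,10) | (3,20) | (4,30) | (5,40) |
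|---|---|---|---|---|
| Reported optimum | 11.5 | 10.5 | 10.2 | 10.1 |
| Approximation | 10.9 | 10.4 | 10.2 | 10.1 |

## 5. Extensions and Concluding Remarks

Concealing WTP slows the seller's learning and also gives the seller a reason to distort prices. In the Weibull–gamma model with ample inventory, the two effects on customers are of the same order. They balance at the exponential distribution.

Three questions remain open. First, we have not treated scarce inventory, which is where Chen (2014) finds that censoring restrains prices. Our results do not conflict with that finding. Second, we do not know whether the "price high" conclusion of Theorem 2 holds for every $a>1$ when $k=1$. Third, Lemma 3 uses the Weibull form, so other WTP families would need a different route to Proposition 1.

## Appendix

**Proof (Lemma 1)** Given $\theta$, a price $p$ yields expected revenue $pe^{-\theta p^k}=\theta^{-b}r(z)$ and expected surplus $\int_p^\infty e^{-\theta w^k}dw=\theta^{-b}s(z)$. Multiplying the prior density by $\theta^{-b}/\mu$ gives the gamma density with parameters $(\alpha,S)$. $\square$

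**Proof (Lemma 2)** (a) By the definition of $A$,
$$\Phi(\hat\xi+d)-\Phi(\hat\xi)=A(e^d-1-d)+\bigl[\Psi(\hat\xi+d)-\Psi(\hat\xi)-\Psi'(\hat\xi)d\bigr].$$
The first term is the potential of $d_A=\log(\Gamma_A/A)$. The bracket is convex and minimized at zero. On each half-line, the likelihood ratio of $d$ to $d_A$ is therefore nonincreasing in $|d|$. This gives
$$E[f(d)\mid\pm d>0]\le E[f(d_A)\mid\pm d_A>0].$$
Both events $\{\pm d_A>0\}$ have probability at least $c$ for $A\ge\underline\alpha$, and (a) follows.

We record two consequences. The gamma law satisfies $E|d_A|^j\le C_jA^{-j/2}$, so $Ed^2\le C/A$. For $A\ge\bar A:=4b+3$, both $E\exp(2be^{d_A})=(1-2b/A)^{-A}$ and $Ee^{2|d_A|}$ are bounded. With $d^+=\max(d,0)$, part (a) and Cauchy–Schwarz then give
$$E\bigl[|d|^j\bigl(\exp(be^{d^+})+e^{|d|}\bigr)\bigr]\le C_jA^{-j/2}\qquad(A\ge\bar A). \tag{4}$$

(b) The upper bounds on $v$ follow from the above. The bound on $E|\eta|^j$ holds for every log-concave density (Borell 1974).

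For the lower bound, $E\Phi'=0$ gives $E\tilde Se^\xi\le\alpha+m$, and hence $E\Phi''\le CM$. Integration by parts gives $E\eta\Phi'=1$ and $E(\Phi')^2=E\Phi''$. By Cauchy–Schwarz, $v\ge c/M$.

(c) We have $c\min(1,z^2)\le\rho(z)\le Cz^2$ and $Ez^2=\beta^2+v$. By (b), $Ez^4\le C(Ez^2)^2$. The Paley–Zygmund inequality then gives $P(z^2\ge Ez^2/2)\ge c$, which proves the lower bound. $\square$

**Proof (Lemma 3)** Let $N_0$ be the number of purchases before the first rejection, so that $P(N_0=n\mid\theta)=u^n(1-u)$.

After that rejection, proceed in rounds. Start each round by drawing $Y$ uniformly from $(0,1)$. If the $j$th customer of the round buys, accept $Y$ and stop. If she does not buy, discard $Y$ and start a new round with probability $Y/j$; otherwise go on to the next customer. Given $Y$, the probability of discarding it is
$$\sum_{j\ge1}(1-u)^j\,\frac Yj\prod_{i<j}\Bigl(1-\frac Yi\Bigr)=1-u^Y,$$
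by the binomial series.

The accepted $Y$ therefore has density proportional to $u^w$ on $(0,1)$ and is independent of $N_0$ given $\theta$. Hence $N_0+Y$ has density proportional to $u^w=e^{-\theta p^kw}$ on $(0,\infty)$, and $p(N_0+Y)^b$ has law $F(\cdot|\theta)$. The first phase ends at its first rejection and the second at its first purchase, which gives the expected count. $\square$

**Proof (Proposition 1)** Fix a history in period $n$. Suppose that some procedure, run on an unlimited stream of customers, manufactures $N$ conditionally i.i.d. WTPs at expected loss $H$ and uses at least $N$ customers.

Consider the following randomized policy. It runs the procedure and presents the manufactured WTPs to the optimal policy as customers $n,\dots,n+N-1$. It then lets the optimal policy continue on real customers until the actual horizon ends. Losses are nonnegative, so truncation at the horizon cannot increase them. The expected loss of this policy is thus at most $H$ plus the optimal policy's expected loss from period $n+N$ onward. Optimality implies
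$$E_n\sum_{m=n}^{n+N-1}\bar\rho_m\le H.$$

From a belief with $A\ge\bar A$, apply Lemma 3 at $x=-\hat\xi$, so that $z=d$. Since $1/(1-u)\le1+1/y$, inequality (4) bounds the expected loss by
$$E\Bigl[\rho(d)\Bigl(\frac1{u(d)}+\frac1{1-u(d)}\Bigr)\Bigr]\le\frac CA. \tag{5}$$
Taking $N=1$ proves the first part of (2) when $A_n\ge\bar A$. When $A_n<\bar A$, it holds because $\rho$ is bounded.

For the second part, choose a constant integer $n_1$ with $n_1|\phi'(\log(\bar A/\underline\alpha))|>\bar A$. Begin with a warm-up that posts $x=-\hat\xi$, updating the belief each period, until $n_1$ rejections have occurred. Since $Ed^2\le C$, each customer rejects with probability at least $c$. The warm-up therefore has expected loss at most $C$.

We claim that every later belief has $A\ge\bar A$. Consider a warm-up price $x_i=-\hat\xi_i$. Because $\tilde S$ never decreases, a later belief satisfies
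$$x_i+\hat\xi=\log(A/\tilde S)-\log(A_i/\tilde S_i)\le\log(A/\underline\alpha).$$
If $A<\bar A$, then $A\ge-\Psi'(\hat\xi)\ge n_1|\phi'(\log(\bar A/\underline\alpha))|>\bar A$, a contradiction.

Now manufacture the $N$ values one at a time. For the $j$th value, use the belief conditional on the history, the warm-up and the first $j-1$ manufactured values, which count as exact observations. This belief has $A\ge\max(\bar A,j-1)$. By (5), the $j$th value costs at most $C/j$, and so $H\le C\log(1+N)$. $\square$

**Proof (Lemma 4)** (a) Since $v\le C$, Chebyshev's inequality gives $Er(\eta)\ge c$. It also shows that $Er(\beta+\eta)\to0$ as $|\beta|\to\infty$, uniformly over beliefs. Hence $|\beta^e|\le C$. Comparing $\beta^e$ with the offset zero in Lemma 2(c) then gives $|\beta^e|\le C\sqrt v$.

By (1), the first-order condition reads
$$0=E\rho'(\beta^e+\eta)=2\lambda\beta^e+\lambda\bigl((\beta^e)^2+v\bigr)+O(v^{3/2}).$$
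This first gives $\beta^e=O(v)$, and then the stated expansion.

(b) By Lemma 2, $\bar\rho_m\le Cv_m\le C/A_m$, which is the first part of (2). With $\bar u=E_mu(z_m)$, the law of total variance gives
$$v_m-E_mv_{m+1}=\frac{\operatorname{Cov}_m(\xi,u(z_m))^2}{\bar u(1-\bar u)}. \tag{6}$$

Let $\eta'$ be an independent copy of $\eta$, and let $\mathcal B=\{|\eta|,|\eta'|\le R\}$. By Cauchy–Schwarz and Lemma 2(b),
$$E[(\eta-\eta')^2;\mathcal B^c]\le Cv^{3/2}/R\le v$$
for a sufficiently large constant $R$. The offset is bounded, and $u'$ is bounded away from zero on compact sets. Hence
$$2|\operatorname{Cov}|=E\bigl[|\eta-\eta'|\,|u(\beta+\eta)-u(\beta+\eta')|\bigr]\ge cE[(\eta-\eta')^2;\mathcal B]\ge cv.$$

Thus $E_mv_{m+1}\le v_m-cv_m^2$. By Jensen's inequality, $1/E_nv_{n+j}$ increases by at least $c$ with each step in $j$. Therefore $E_nv_{n+j}\le C/(1+j)$, which proves the second part of (2). For a switching policy, split the sum in (2) at the switch. $\square$

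**Proof (Lemma 5)** (a) We may assume that $M$ is large. Say that an event holds *with high probability* if its complement has probability $O(M^{-j})$ for every $j$.

Let $\mathcal R=\sum_{i<m}\bar\rho_i$. Then
$$\mathcal R^j\le j!\sum_{i_1\le\dots\le i_j<m}\bar\rho_{i_1}\cdots\bar\rho_{i_j}.$$
Conditioning successively and applying (2) gives $E\mathcal R^j\le j!\,(C\log(1+m))^j$. Thus $\mathcal R\le M^{1/20}$ with high probability.

By Lemma 2(b) and a union bound, $|\eta_i|\le M^{1/20}\sqrt{v_i}$ for all $i<m$ with high probability. On these two events, Lemma 2(c) gives $\sum_{i<m}\min(1,z_i^2)\le CM^{3/20}$. By Cauchy–Schwarz,
$$\sum_{i<m}\min(1,|z_i|)\le CM^{23/40}. \tag{7}$$

At the true $\xi$, each of $\Phi',\Phi'',\Phi'''$ and $\tilde Se^\xi$ is a prior term plus one term per customer. The prior term is $Se^\xi-\alpha$ for $\Phi'$ and $Se^\xi$ for the other three. Since $Se^\xi\sim\Gamma_\alpha$, we have $|Se^\xi-\alpha|\le M^{11/20}$ with high probability.

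Customer $i$ contributes $y_iZ_i+\phi^{(j)}(z_i)(1-Z_i)$ to $\Phi^{(j)}$ and $y_iZ_i$ to $\tilde Se^\xi$. All moments of these terms are bounded, because $y_iZ_i\le\theta X_i^k$, a standard exponential variable. Given $\xi$ and the past, their means are, respectively,
$$0,\qquad\iota(z_i),\qquad y_iu(z_i)+(1-u(z_i))\phi'''(z_i),\qquad y_iu(z_i).$$
These are bounded Lipschitz functions of $z_i$.

By Burkholder's inequality, each centered sum has $L^j$ norm at most $C_j\sqrt m$. It is therefore at most $M^{11/20}$ in absolute value with high probability. By (7), replacing each $z_i$ by zero in the means costs $O(M^{23/40})$. Both exponents are below $3/5$, which proves (a).

(b) Regularity gives $cM\le\tilde Se^{\xi_0}\le CM$. On $[\xi_0-1,\xi_0+1]$ we therefore have $\Phi''\ge cM$ and $|\Phi'''|,|\Phi''''|\le CM$. Since $|\Phi'(\xi_0)|\le2M^{3/5}$, the claims about $\hat\xi$ and $A$ follow. Moreover,
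$$J:=\Phi''(\hat\xi)=J_m+O(M^{3/5}),\qquad D:=\Phi'''(\hat\xi)=D_m+O(M^{3/5}).$$

For all real $d$, Taylor's theorem gives
$$\Phi'(\hat\xi+d)=Jd+\tfrac12Dd^2+O(M|d|^3e^{|d|}).$$
Integration by parts gives $E[d^j\Phi']=jEd^{j-1}$. Using (4), we obtain for $j=0,1,2,3$
$$JEd^{j+1}+\tfrac12DEd^{j+2}=jEd^{j-1}+O(M^{-(j+1)/2}).$$
Take $j=1,0,3,2$ in that order, and use $E|d|^i=O(M^{-i/2})$. This yields
$$Ed^2=\frac1J+O(M^{-3/2}),\qquad Ed=-\frac D{2J^2}+O(M^{-3/2}),$$
$$Ed^4=\frac3{J^2}+O(M^{-5/2}),\qquad Ed^3=-\frac{5D}{2J^3}+O(M^{-5/2}).$$
Passing to central moments and replacing $(J,D)$ by $(J_m,D_m)$ completes the proof. $\square$

**Proof (Lemma 6)** We drop the subscripts on $v_m$, $\beta_m$ and $\delta_m$. Put
$$t=T-m-1,\qquad \omega=\frac{tIv}{1+tIv},\qquad \chi=\frac{v_{m+1}}v-1.$$
Then, exactly,
$$\ell_m=\bar\rho_m+\frac\lambda IE_m\log(1+\omega\chi)-\frac\lambda I\log\bigl(1+(1-\omega)Iv\bigr). \tag{8}$$
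Since $|\log(1+\omega\chi)|\le|\log(v_{m+1}/v)|$, the first claim follows from Lemma 2(b).

Now assume regularity and $|\beta|\le CM^{-1/2}$, and write $\nu_j=E\eta^j$. By Lemmas 2 and 5, $v$ is of order $1/M$, both $\nu_3$ and $\nu_4$ are $O(M^{-2})$, and $E|\eta|^5=O(M^{-5/2})$. Also,
$$\omega=\omega_m+O(M^{-2/5}),\qquad\text{where }\ \omega_m=1-J_m/J_{T-1}.$$

Let $\mathsf D$ stand for any expression that equals an $O(M^{-2})$ number depending only on $k,\alpha,m,T$, plus an error $O(M^{-12/5})$. By Lemma 5(b), each of $v^2,\nu_3,\nu_4$ has this form. The form is preserved under multiplication by a fixed smooth function of $(\beta,\omega)$. In particular, Taylor's theorem gives
$$\bar\rho_m=\rho(\beta)+\tfrac12\rho''(\beta)v+\mathsf D,\qquad \log\bigl(1+(1-\omega)Iv\bigr)=(1-\omega)Iv+\mathsf D.$$

Let $L$ be either likelihood, $u$ or $1-u$. Evaluating $L$ and its derivatives at $\beta$ on the right-hand sides below, we have $L\ge c$ and
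$$\begin{aligned}
EL(\beta+\eta)&=L+\tfrac12L''v+O(M^{-2}),\\
E\eta L(\beta+\eta)&=L'v+\tfrac12L''\nu_3+\tfrac16L'''\nu_4+O(M^{-5/2}),\\
E\eta^2L(\beta+\eta)&=Lv+L'\nu_3+\tfrac12L''\nu_4+O(M^{-5/2}).
\end{aligned}$$
Substituting the first two lines into (6) gives $E_m\chi=-\iota(\beta)v+\mathsf D$. After the outcome with likelihood $L$, the three lines give
$$v_{m+1}-v=\frac{L'}L\nu_3+\frac{L''}{2L}(\nu_4-v^2)-\Bigl(\frac{L'}L\Bigr)^2v^2+O(M^{-5/2}).$$
For each outcome, $\chi$ is thus a fixed $O(1/M)$ number plus $O(M^{-7/5})$. Hence $E_m\chi^2=\mathsf D$ and $E_m|\chi|^3=O(M^{-3})$.

Inserting these expansions into (8) and using (1), we obtain
$$\begin{aligned}
\ell_m&=\rho(\beta)+\tfrac12\rho''(\beta)v-\lambda\omega v\,\iota(\beta)/I-\lambda(1-\omega)v+\mathsf D\\
&=\lambda\beta^2+\lambda\beta v\,(1-\omega I'/I)+\mathsf D+O(|\beta|^3+v\beta^2).
\end{aligned}$$
Now $v(1-\omega I'/I)=-2\beta_m^0+O(M^{-7/5})$. Completing the square gives
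$$\ell_m=\lambda\delta^2+\mathsf D+O\bigl(|\beta|^3+v\beta^2+|\beta|M^{-7/5}\bigr).$$
Finally, $|\beta|\le|\delta|+C/M$, $|\delta|\le CM^{-1/2}$, and $|\delta|M^{-7/5}\le M^{-2/5}\delta^2+M^{-12/5}$. The remainder is therefore $O(M^{-2/5}\delta^2+M^{-12/5})$. $\square$

**Proof (Proposition 2)** Compare the optimal policy with one that agrees with it before period $n$ and uses the offsets $\beta_m^0$ from then on. Since $|\beta_m^0|\le C/M\le Cv_m$, both policies are stable. Apply the expansion of Lemma 6 on $\mathcal G_m$, and apply its crude bound and Lemma 5(a) on $\mathcal G_m^c$. For $m\ge n$, this gives
$$E\ell_m\ge B_m+\tfrac\lambda2E\min(1,\delta_m^2)-CM^{-12/5}$$
under the optimal policy, and
$$E\ell_m\le B_m+CM^{-12/5}$$
under the comparison policy. The term $EW_n(v_n)$ in (3) is the same for both. The optimal policy has no larger expected loss, and the result follows. $\square$

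**Proof (Theorem 1)** Under any stable policy, Lemmas 2(b) and 5 give
$$E(v_m-1/J_m)^2=O(M^{-14/5}),\qquad Ev_m^3=O(M^{-3}). \tag{9}$$
Since $\log(p_m^*/p_m^e)=b(\beta_m-\beta_m^e)$, Lemma 4(a) yields
$$\varepsilon_m=b\delta_m+\tfrac b2(v_m-1/J_m)+O(v_m^{3/2}).$$
The bound on the squared errors follows from Proposition 2 and (9).

By Cauchy–Schwarz, the block $2^j\le m<2^{j+1}$ contributes at most $C(2^j2^{-7j/5})^{1/2}=C2^{-j/5}$ to $\sum E\min(1,|\varepsilon_m|)$. These contributions are summable. The same argument gives
$$\sum_{m<T}E\min(1,|\delta_m|)\le C. \tag{10}$$

For the last claim, fix $\gamma\in(0,1/2)$. For large $T$ and $\gamma T\le m\le(1-\gamma)T$, the leading term has absolute value at least $c_\gamma/T$. By Markov's inequality, the expected number of periods in this range with the wrong sign is $O(T^2T^{-7/5})=o(T)$. Now let $\gamma\to0$. The original prior has a fixed density with respect to the reweighted one, so this claim holds under either prior. $\square$

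**Proof (Theorem 2)** Let $\alpha\ge1$ be large, so that all constants depend only on $k$. By (2) and Lemma 2(c), $|\beta_0|\le C\alpha^{-1/2}$. Thus $y_0=\theta(p_0^*)^k$ has the law of $b(1+O(\alpha^{-1/2}))\Gamma_\alpha/\alpha$. Its moments are bounded, and $E|y_0-b|^j\le C_j\alpha^{-j/2}$.

*Step 1: The first-order condition.* Vary the opening price while keeping every later price fixed as a function of the purchase decisions. Let $H_Z(\xi)$ be the expected later loss given $\xi$ and $Z_0=Z$. The total expected loss is
$$E\bigl[\rho(z_0)+u(z_0)H_1+(1-u(z_0))H_0\bigr].$$
Stationarity in $x_0$ gives
$$E\rho'(z_0)=h\,(Q_1H_1-Q_0H_0),\qquad h=E[y_0e^{-y_0}]=be^{-b}+O(\alpha^{-1/2}). \tag{11}$$
Here $Q_Z$ denotes the following law, and also expectation under it. The parameter $\xi$ is drawn from the belief that follows the exact observation $X_0=p_0^*$, while the seller acts as after the outcome $Z$. Explicitly,
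$$\frac{dQ_Z}{dP}=\frac{\mathbf 1\{Z_0=Z\}\Lambda_Z}h\le C(1+y_0),\qquad \Lambda_1=y_0,\quad \Lambda_0=\frac{y_0}{e^{y_0}-1}.$$

*Step 2: Offsets under $Q_Z$.* For $m\ge1$, the correct posterior under $Q_Z$ has potential $\Phi_m^\dagger=\Phi_m-\log\Lambda_Z$, up to a constant. It is a belief whose first observation is exact. We mark quantities computed from it with a dagger.

Let $\mathcal H_m=\mathcal G_m\cap\{y_0\le M^{1/10}\}$. By Lemma 5(a) and Cauchy–Schwarz, $Q_Z(\mathcal H_m^c)\le C_jM^{-j}$ for every $j$. The discrepancies of the two beliefs at the true $\xi$ differ by $O(1+y_0)$. On $\mathcal H_m$, both beliefs are therefore regular there.

As a function of $y$, the derivative of $\log\Lambda_Z$ in $\xi$ is $1$ for $Z=1$ and $1-y/(1-e^{-y})$ for $Z=0$. Both are Lipschitz in $y$. Their values at $y=b$ are $g_1=1$ and $g_0=1-\zeta$.

On $\mathcal H_m$, both modes lie within $CM^{-2/5}$ of $\xi$. Since $(\Phi_m^\dagger)'$ vanishes at $\hat\xi_m^\dagger$,
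$$\bigl(J_m+O(M^{3/5})\bigr)(\hat\xi_m^\dagger-\hat\xi_m)=\Phi_m'(\hat\xi_m^\dagger)=g_Z+O(|y_0-b|+M^{-2/5}).$$
By Lemma 5(b), the difference of the two means equals the difference of the two modes up to $O(M^{-7/5})$. Hence, on $\mathcal H_m$,
$$\delta_m^\dagger=\frac{g_Z}{J_m}+\delta_m+O\bigl(M^{-1}(|y_0-b|+\alpha^{-2/5})\bigr). \tag{12}$$
In particular, $|\beta_m^\dagger|\le CM^{-1/2}$ there.

*Step 3: Summation.* The weights $M^{1/10}$ increase with $m$, so Proposition 2 and summation by parts give
$$\sum_{m=1}^{T-1}Q_Z[\delta_m^2;\mathcal H_m]\le C\sum_{m=1}^{T-1}M^{1/10}E\min(1,\delta_m^2)\le C\sum_{m=1}^{T-1}M^{-23/10}\le C\alpha^{-3/10}\Sigma.$$
Also, $Q_Z(y_0-b)^2\le C/\alpha$. Applying Cauchy–Schwarz to (12), we obtain
$$\sum_{m=1}^{T-1}Q_Z[(\delta_m^\dagger)^2;\mathcal H_m]=g_Z^2\Sigma+O(\alpha^{-3/20}\Sigma).$$

Now apply (3) and Lemma 6 to the daggered beliefs under $Q_Z$:
$$Q_ZH_Z=W_1(v_1^\dagger)+\sum_{m=1}^{T-1}B_m+\lambda g_Z^2\Sigma+O(\alpha^{-3/20}\Sigma).$$
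The first two terms do not depend on $Z$. Furthermore,
$$be^{-b}(g_1^2-g_0^2)=be^{-b}\zeta(2-\zeta)=I'.$$
Thus (11) becomes $E\rho'(z_0)=\lambda I'\Sigma+O(\alpha^{-3/20}\Sigma)$.

The function $\beta\mapsto E\rho'(\beta+\eta)$ vanishes at $\beta_0^e$. Between $\beta_0^e$ and $\beta_0$, its derivative is $2\lambda+O(\alpha^{-1/2})$. Therefore
$$\beta_0-\beta_0^e=\tfrac12I'\Sigma+O(\alpha^{-3/20}\Sigma).$$
Multiplying by $b$ proves the theorem. $\square$

**Proof (Theorem 3)** Here the constants may depend on the prior. Fix a belief, an offset $\beta$, and a reference offset $\beta'$ with $|\beta'|\le Cv$. The functions $s$ and $\rho$ are bounded and Lipschitz, so replacing $\beta$ by $\beta'$ changes their expectations by $O(\min(1,|\beta-\beta'|))$. Taylor's theorem and (1) then give
$$\begin{aligned}
Es(\beta+\eta)&=s(0)-2\lambda\beta'+O\bigl(\min(1,|\beta-\beta'|)+v^{3/2}\bigr),\\
E\rho(\beta+\eta)&=\lambda v+O\bigl(\min(1,|\beta-\beta'|)+v^{3/2}\bigr).
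\end{aligned} \tag{13}$$
By Lemma 1, $V_T^{FI}=T\mu r(0)$ and $U_T^{FI}=T\mu s(0)$. We sum (13) over the periods for each seller.

The exact-observation seller prices myopically, so we take $\beta'=-v_m/2$ and use Lemma 4(a). This seller's belief about $\theta$ is gamma with shape $M$, and hence $v_m=1/M+O(M^{-2})$. The errors in (13) are summable and $\sum v_m=\log T+O(1)$. This gives the first row.

The myopic censored seller is stable by Lemma 4. We again take $\beta'=-v_m/2$. By (9), the errors are summable and $\sum Ev_m=I^{-1}\log T+O(1)$. This gives the second row.

For the optimal censored seller, take $\beta'=\beta_m^0$. The errors are summable by (9) and (10), and again $\sum Ev_m=I^{-1}\log T+O(1)$. This gives the revenue entry. Finally, since $T/J_{T-1}$ is bounded,
$$-2\sum_{m<T}\beta_m^0=\Bigl(1-\frac{I'}I\Bigr)\sum_{m<T}\frac1{J_m}+O(1)=K\log T+O(1),$$
which gives the surplus entry. $\square$
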